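# Service Scheduling with Fixed Per-Slot Waiting Costs beyond Two Slots: Infinitely Many Thresholds, and a Continuum of Optimal Policies in Heavy Traffic

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a slotted system with Bernoulli($p$) requests of equal size, quadratic service costs, a fixed cost $d$ for each slot that a request waits, and a deadline of $D$ slots. For $D=2$, Burra, Singh and Kuri showed that one threshold on $d$ settles the optimal schedule, and they proposed extending their results to longer deadlines. We show that finitely many thresholds never suffice when $D\ge3$. For every $p\in(0,1)$, the optimal average cost is non-differentiable at infinitely many values of $d$. For $p\ge0.99$, the closure of the set of these values has positive Hausdorff dimension, and the dimension tends to $1$ as $p\to1$. In this range of $p$, a continuum of policies is needed to attain the optimum for all $d$. Coming within $\varepsilon$ of it requires $\Omega(\varepsilon^{-\gamma})$ policies, where $\gamma>0$ and $\gamma\to1/3$ as $p\to1$. For $D=2$, two policies suffice.

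*Keywords:* service scheduling, quadratic service cost, fixed waiting cost, Hausdorff dimension

## 1. Introduction

A processor, a data center or a charging station pays a convex cost for the service it delivers in a slot. It can therefore save money by spreading a request over several slots. However, an unfinished request holds storage or a parking space, however little of it remains. The scheduler must weigh a convex service cost against a fixed waiting cost.

Burra, Singh and Kuri [1] solved this problem for Bernoulli requests and two-slot deadlines. If the waiting cost is below an explicit threshold $d^*$, one linear policy is optimal, and it defers part of every request. Otherwise nothing is deferred. Neither policy depends on the waiting cost.

We ask how far this description extends, and find that it stops at two slots. With a third slot, work can be carried across a slot that has no arrival. Whether this pays depends on arbitrarily old arrivals, and different arrival histories produce different thresholds.

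### 1.1. Related work

The closest work is [1], which lists deadlines of three or more slots as future work. The same authors treat linear waiting costs in [2] and quadratic waiting costs in [3]. We take from [1] the model, the threshold $d^*$, the two-slot policy and a Riccati sequence.

Infinitely many transitions in one parameter are familiar from the Frenkel–Kontorova model [4, 5]. Our use of ordered minimizers and an Euler equation follows that theory, with the tree of arrival histories in place of a chain. Obtaining an additive eigenfunction from a fixed point theorem is also standard there [6]. The exchange argument for monotonicity is that of Topkis [7].

In [8], Dance and Silander find fractal structure in the optimal observation of a time series. Their dynamic program is deterministic and has two actions. In [9], Kalle et al. use lexicographic order to describe fractal parameter sets of a given expanding map. We also order histories lexicographically. Here, however, the map is the unknown optimal policy, and it changes with the parameter.

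### 1.2. Our Contribution

A *threshold* is a waiting cost at which the optimal average cost is not differentiable. The following results hold for every deadline $D\ge3$, with the waiting cost charged per slot.

1. For every arrival probability $p\in(0,1)$, infinitely many thresholds accumulate at $d^*$ (Theorem 4.1). Hence the optimal cost has no finite formula in terms of arithmetic operations, roots, exponentials, logarithms and case distinctions (Corollary 5.1).
2. For $p\ge0.99$, the closure of the set of thresholds has positive Hausdorff dimension. The dimension tends to $1$, the largest possible value, as $p\to1$ (Theorem 4.2(a)).
3. For $p\ge0.99$, no countable family of policies contains an optimal policy for every waiting cost. An $\varepsilon$-optimal family must grow at least as a power of $1/\varepsilon$ (Theorem 4.2(b),(c)).

### 1.3. Motivation for the Waiting Cost Structure

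In [1], the fixed waiting cost represents storage held by an unfinished job, or its tardiness. Both are proportional to the number of slots the job waits, so we charge $d$ for each such slot. For $D=2$ this is the cost in the Bellman equation of [1]. One could instead charge each late request only once. Our results do not cover that variant, or the scheduling game of [1].

## 2. System Model

### 2.1. Service request model

Let $e_k=1$ if a request arrives in slot $k\ge1$, and $e_k=0$ otherwise. The $e_k$ are i.i.d. Bernoulli($p$) with $p\in(0,1)$, and $e_k=0$ for $k\le0$. A slot without an arrival is called *blank*.

Each request needs $\psi$ units of service within $D$ slots, counting its arrival slot. We take $\psi=1$. The general case follows on replacing $d$ by $d/\psi^2$ and multiplying all costs by $\psi^2$.

### 2.2. Cost model

- *Service cost:* a slot costs the square of the total service offered in it.
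- *Waiting cost:* each request left unfinished at the end of a slot costs $d>0$.

Let $x_k$ be the work carried into slot $k$, with $x_1=0$. This work belongs to at least $\lceil x_k\rceil$ requests. Serving in order of arrival attains that number, and it meets the deadlines whenever any order does. A *policy* $\pi$ is therefore a non-anticipative rule, possibly randomized, for choosing
$$0\le x_{k+1}\le\min\{x_k+e_k,\;e_k+e_{k-1}+\dots+e_{k-D+2}\}.$$

#### 2.2.1. Optimal Scheduling

The cost of a policy and the optimal cost are
$$C(\pi,d)=\limsup_{T\to\infty}\frac1T\sum_{k=1}^T\mathbb E\big[(x_k+e_k-x_{k+1})^2+d\lceil x_{k+1}\rceil\big],\qquad V_D(d)=\inf_\pi C(\pi,d).$$
The function $C(\pi,\cdot)$ is convex. We call $\pi$ *$\varepsilon$-optimal at $d$* if $C(\pi,d)\le V_D(d)+\varepsilon$. Let $\mathcal T_D$ be the set of thresholds, that is, the points $d>0$ where $V_D$ is not differentiable. Throughout,
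$$q=1-p,\qquad a=\sqrt q,\qquad \beta=1+a,\qquad d^*=a^2/\beta .$$

## 3. OPTIMAL SCHEDULING

We first change variables. Put $y_k=1-x_k$, so that $y_k=1$ means an empty system, and put $z_k=y_k+1-e_k$. We call $z_k$ the *argument* in slot $k$. Then
$$(x_k+e_k-x_{k+1})^2=(z_k-y_{k+1})^2+2(x_k+e_k-x_{k+1})-1 .$$
Since $x_k$ is bounded, $C(\pi,d)$ equals $2p-1$ plus the average of the stage costs
$$(z_k-y_{k+1})^2+d\lceil 1-y_{k+1}\rceil. \tag{1}$$

### 3.1. A fictitious problem

Consider the problem with stage costs (1) in which any $y_{k+1}\in[0,1]$ may be chosen. It has no deadlines, but at most one request may wait. Its Bellman equation is
$$g+H(y)=pM(y)+qM(y+1),\qquad y\in[0,1], \tag{2}$$
where
$$M(z)=\min_{u\in[0,1]}\{(z-u)^2+F(u)\},\qquad F(u)=H(u)+d\,\mathbf 1_{\{u<1\}} .$$
Let $\Phi(z)$ be the set of minimizers, for $z\in[0,2]$. For continuous $H$ it is nonempty and compact, since $F$ is lower semicontinuous.

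Put $b=pa+q<1$. Let $\mathcal H$ be the set of Lipschitz functions on $[0,1]$ with $H(1)=0$ and
$$ay\le \tfrac12H'(y)\le\min\{a(y+a),\,b\}\quad\text{a.e.}$$
Let $T_dH$ be the right side of (2), minus its value at $y=1$.

**Lemma 3.1.** *Let $H\in\mathcal H$, $d\in(0,d^*]$ and $u\in\Phi(z)$.*

*(a) If $u<1$, then $\beta u\le z\le\beta u+a^2$, $\;z-u\le b$ and $u\le1-d/4$.*

*(b) If $u=1$, then $z\ge\beta-\sqrt{\beta d}\ge1$.*

*(c) $T_dH\in\mathcal H$.*

*Proof.* See Appendix A. ∎

**Lemma 3.2.** *For each $d\in(0,d^*]$, equation (2) has a unique solution $(g_d,H_d)\in\mathbb R\times\mathcal H$. Write $F_d$ and $\Phi_d$ for the associated objects. If $u_i\in\Phi_{d_i}(z_i)$ and $(d_i,z_i,u_i)\to(d,z,u)$ with $d>0$, then $u\in\Phi_d(z)$ and $\mathbf 1_{\{u_i<1\}}\to\mathbf 1_{\{u<1\}}$.*

*Proof.* See Appendix B. ∎

Let $\varphi_d(z)=\min\Phi_d(z)$ and $\varphi_d^+(z)=\max\Phi_d(z)$. We use the same symbols for the policies $y_{k+1}=\varphi_d(z_k)$ and $y_{k+1}=\varphi_d^+(z_k)$.

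**Lemma 3.3.** *Let $d\in(0,d^*]$.*

*(a) If $z<\tilde z$, then $\varphi_d^+(z)\le\varphi_d(\tilde z)$. Also, $\varphi_d(z)$ is nondecreasing in $d$.*

*(b) If $u\in\Phi_d(z)\cap(0,1)$, then $\Phi_d(u)$ and $\Phi_d(u+1)$ are singletons, and*
$$2u-z=p\,\varphi_d(u)+q\,(\varphi_d(u+1)-1). \tag{3}$$
*In particular, such a $u$ is optimal for only one argument $z$.*

*Proof.* See Appendix C. ∎

### 3.2. The special case $d=d^*$

**Lemma 3.4.** *We have $g_{d^*}=a^2$. Moreover, $\varphi_{d^*}(z)=z/\beta$ for $z\le1$, and $\Phi_{d^*}(z)=\{1\}$ for $z>1$.*

*Proof.* Take $H(y)=a(y^2-1)\in\mathcal H$. The cost of $u<1$ minus the cost of $u=1$ is
$$d^*+\beta(u-z/\beta)^2-(\beta-z)^2/\beta .$$
This gives the stated minimizers. Thus $M(z)=a(z^2-1)/\beta$ for $z\le1$, and $M(z)=(z-1)^2$ for $z\ge1$. Since $p=\beta(1-a)$, equation (2) holds with $g=a^2$. ∎

Started from the empty system, $\varphi_{d^*}$ is the deferring policy of [1]. It pays the waiting cost in a fraction $p$ of the slots. So [1, Theorem 3.1] reads
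$$V_2(d)=p\min\{1,\,1+d-d^*\},\qquad \mathcal T_2=\{d^*\}.$$
Lemmas 3.3(a) and 3.4 also give
$$\varphi_d(z)\le z/\beta<1\qquad\text{for } z\le1,\ d\le d^*. \tag{4}$$

### 3.3. Deadlines of three or more slots

**Proposition 3.1.** *For each $p\in(0,1)$ there is $d_0\in(0,d^*)$ such that the following hold for all $d\in I:=(d_0,d^*]$ and all $D\ge3$.*

*(a) Under any choice of minimizers, the system is empty after two consecutive blank slots.*

*(b) The policies $\varphi_d$ and $\varphi_d^+$ are feasible and optimal for deadline $D$.*

*If $p\ge0.99$, one can take $d_0=a^3$.*

*Proof.* See Appendix D. ∎

By (a), these policies regenerate, so their time averages converge. The cost of each is therefore affine in the waiting cost, with slope equal to the fraction of slots that end with pending work. On $I$, the function $V_D$ is the minimum of these affine functions, and hence is concave.

## 4. THRESHOLDS

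Fix $D\ge3$ and let $d\in I$. We record arrival histories as finite words over $\{0,1\}$, where $1$ is an arrival and $0$ is a blank slot. Let $P(v)$ be the probability of the word $v$. A *block* is a word $B_m=1^m0$.

A *plan for $(z,d)$* is a function $X$ on words such that
$$X(\emptyset)\in\Phi_d(z),\qquad X(v1)\in\Phi_d(X(v)),\qquad X(v0)\in\Phi_d(X(v)+1).$$
By Lemma 3.3(a), every plan lies between the *lowest* plan, generated by $\varphi_d$, and the *highest* plan, generated by $\varphi_d^+$. Every sequence of plans has a pointwise convergent subsequence. If the parameters converge to $(z,d)$, the limit is a plan for $(z,d)$ by Lemma 3.2.

Denote the lowest plan by $y_d(z;v)$. It is nondecreasing in $z$ and $d$. Since $\Phi_d(2)=\{1\}$, the state reached from the empty system is $y_d(v):=y_d(2;v)$. Monotonicity in the argument gives, for all words $v,w$,
$$y_d(z;wv)\le y_d(v),\qquad y_d(z;w0v)\ge y_d(1;v)=y_d(1v). \tag{5}$$

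Whenever the following set is nonempty, define
$$\tau(z;v)=\sup\{d\in I:\ y_d(z;v)<1\}.$$
Write $\tau(v)=\tau(2;v)$ and $\tau_m=\tau(B_m)$. Taking limits of plans and using Lemma 3.2, we see that $y_d(z;v)<1$ if and only if $d\le\tau(z;v)$.

**Lemma 4.1.** *If $\tau=\tau(w)$ is defined and $\tau<d^*$, then $V_D'(\tau-)-V_D'(\tau+)\ge q^2P(w)$.*

*Proof.* At $d=\tau$ the lowest plan is below $1$ at $w$. A limit of lowest plans as $d\downarrow\tau$ equals $1$ at $w$, and hence so does the highest plan.

Now run $\varphi_\tau$ and $\varphi_\tau^+$ on the same arrivals. Whenever the second has pending work, so does the first. After the history $00w$, only the first does. The slopes of their costs therefore differ by at least $q^2P(w)$. Both lines lie above $V_D$ and touch it at $\tau$. ∎

**Lemma 4.2.** *Suppose $\pi$ is $\varepsilon$-optimal at two points $d_1<d_2$ of $I$. Suppose the slope of $V_D$ drops by $\sigma$ at a point $\tau\in[d_1+\delta,d_2-\delta]$, where $\delta>0$. Then $\varepsilon\ge\sigma\delta/2$.*

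*Proof.* Let $h$ be the chord of $V_D$ between $d_1$ and $d_2$. Convexity of $C(\pi,\cdot)$ gives $V_D(\tau)\le C(\pi,\tau)\le h(\tau)+\varepsilon$. Concavity of $V_D$ gives
$$V_D(\tau)-h(\tau)\ge\sigma\,\frac{(\tau-d_1)(d_2-\tau)}{d_2-d_1}\ge\frac{\sigma\delta}2 .\qquad ∎$$

### 4.1. Arbitrary arrival probabilities

**Theorem 4.1.** *Let $D\ge3$ and $p\in(0,1)$. Then $\mathcal T_D\cap(0,d^*)$ is infinite and accumulates at $d^*$. No finite family of policies contains an optimal policy for every $d\in(0,d^*)$.*

*Proof.* By (4), $y_d(1^m)\le\beta^{-m}$. Let $m$ be so large that $\beta^{-m}<a$. If $y_d(B_m)=1$, then Lemma 3.1(b) gives $d\ge(a-\beta^{-m})^2/\beta$. This bound tends to $d^*$, so $\tau_m$ is defined for large $m$ and $\tau_m\to d^*$.

On the other hand, Lemma 3.4 gives $y_{d^*}(1^m)=\beta^{-m}>0$, and hence $y_{d^*}(B_m)=1$. So $\tau_m<d^*$ whenever it is defined. By Lemma 4.1, each such $\tau_m$ is a threshold. By Lemma 4.2, a policy is optimal at no more than two of these infinitely many points. ∎

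The reason is as follows. After a long run of arrivals, almost a whole request is pending. A blank slot then looks almost like a fresh arrival to an empty system. Deferring pays in the latter case when $d<d^*$, and in the former case when $d$ is slightly smaller. A two-slot deadline forbids this second deferral.

### 4.2. Heavy traffic

**Theorem 4.2.** *Let $D\ge3$ and $0.99\le p<1$. Put*
$$\ell=\max\Big\{2,\frac1{10a}\Big\},\qquad \alpha=\frac{\ln\ell}{\ln(21/a)},\qquad \gamma=\frac{\ln\ell}{\ln(42/a^3)} .$$

*(a) The closure of $\mathcal T_D\cap(a^3,d^*)$ has Hausdorff dimension at least $\alpha$.*

*(b) A family of policies that contains an optimal policy for every $d\in(a^3,d^*)$ has at least the cardinality of the continuum.*

*(c) There is $c_p>0$, depending only on $p$, such that for every $\varepsilon\in(0,1)$, a family that contains an $\varepsilon$-optimal policy for every $d\in(a^3,d^*)$ has at least $c_p\,\varepsilon^{-\gamma}$ members.*

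*As $p\to1$, we have $\alpha\to1$ and $\gamma\to1/3$.*

We outline the approach. We find $L\ge\ell$ blocks that can be concatenated in any order while the state stays strictly between $0$ and $1$. Along such a history, the state remembers every block. We then append a shorter block and ask for which $d$ the system empties at its end. Different histories give well separated answers.

From now on $a\le0.1$ and $I=(a^3,d^*]$. Let $n$ be the least positive integer for which $\tau_n$ is defined. By (5) and the proof of Theorem 4.1, $a^3<\tau_n\le\tau_{n+1}<d^*$. Put
$$J=\Big\lfloor\frac{\ln(3/2)}{\ln\beta}\Big\rfloor\ge4,\qquad L=\lfloor J/2\rfloor,\qquad N=n+J-1,\qquad \mathcal A=\{n+1,\dots,n+L\}.$$
Note that $n+L+1\le N$.

**Lemma 4.3.** *We have $y_d(1^m)\ge a/9$ for all $d\in I$ and $m\le N$. Moreover, $\beta^N\le9/(4a)$, $\;p^N\ge1/2$ and $L\ge\ell$.*

*Proof.* See Appendix E. ∎

Consider a word $s=B_{m_j}\cdots B_{m_1}B_n$ with $j\ge1$ and all $m_i\in\mathcal A$. By (5),
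$$y_d(B_{n+1})\le y_d(z;s)\le y_d(B_n).$$
So $\tau(z;s)$ is defined and lies in $[\tau_n,\tau_{n+1}]$. It is nonincreasing in $z$. The next proposition is the main estimate.

**Proposition 4.1.** *Let $\Lambda=21/a$. There is $c>0$, depending only on $p$, such that every such word satisfies*
$$\tau(1;s)-\tau(1+a/9;s)\ge c\Lambda^{-j}.$$

*Proof.* See Appendix F. ∎

*Proof of Theorem 4.2.* For $\omega\in\mathcal A^{\mathbb N}$, let
$$w_k(\omega)=B_{n+1}B_{\omega_k}\cdots B_{\omega_1}B_n .$$
By Lemma 4.1, $\tau(w_k(\omega))$ is a threshold in $[\tau_n,\tau_{n+1}]$.

Suppose $\omega$ and $\tilde\omega$ first differ at index $j\le k$, with $\omega_j<\tilde\omega_j$. Both words then end with $s=B_{\omega_j}\cdots B_{\omega_1}B_n$.

- In $w_k(\tilde\omega)$, the slot before $s$ has an arrival, so its argument is at most $1$.
- In $w_k(\omega)$, that slot is the blank slot of a block $B_m$ with $m\le n+L$. By (5) and Lemma 4.3, its argument is at least $1+y_d(1^{m+1})\ge1+a/9$.

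Both statements hold for every $d\in I$. Hence
$$\tau(w_k(\tilde\omega))-\tau(w_k(\omega))\ge\tau(1;s)-\tau(1+a/9;s)\ge c\Lambda^{-j}. \tag{6}$$

(a) Put $\theta(\omega)=\limsup_k\tau(w_k(\omega))$. These points lie in $[\tau_n,\tau_{n+1}]$ and in the closure of the threshold set. They inherit the separation (6).

Give $\mathcal A^{\mathbb N}$ the uniform product measure, and put $\alpha_0=\ln L/\ln\Lambda\ge\alpha$. If a set has diameter $r$ with $c\Lambda^{-j-1}\le r<c\Lambda^{-j}$, its preimage under $\theta$ lies in one cylinder of length $j$. This cylinder has measure $L^{-j}\le L(r/c)^{\alpha_0}$. So every cover of the range of $\theta$ by intervals of lengths $r_i\in(0,c)$ satisfies $\sum_i r_i^{\alpha_0}\ge c^{\alpha_0}/L$. The dimension is therefore at least $\alpha_0$.

(b) The map $\theta$ is injective. Given three points of its range, the middle one is a limit of thresholds, so a threshold lies strictly between the outer two. By Lemma 4.2, a policy is optimal at no more than two points of the range.

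(c) By (6), the $L^k$ thresholds $\tau(w_k(\omega))$ are at least $c\Lambda^{-k}$ apart. Each block has probability at least $qp^N\ge q/2$. So the slope of $V_D$ drops by at least $q^2(q/2)^{k+2}$ at each of these thresholds.

By Lemma 4.2, if
$$\varepsilon<\frac{cq^4}{8}\Big(\frac{a^3}{42}\Big)^k,$$
then a policy is $\varepsilon$-optimal at no more than two of them. The family must then have at least $L^k/2$ members. Taking the largest such $k$ proves the claim for small $\varepsilon$. Decreasing $c_p$ covers the remaining $\varepsilon$. ∎

## 5. Comparison of Deadlines

Table 1 compares our results with the two-slot case.

| | $D=2$, all $p$ [1] | $D\ge3$, all $p$ | $D\ge3$, $p\ge0.99$ |
|---|---|---|---|
| Thresholds | one | infinitely many | closure of dimension $\ge\alpha$ |
| Policies needed for optimality at all $d$ | two | infinitely many | a continuum |

*Table 1: Dependence of optimal scheduling on the waiting cost.*

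The two-slot cost $V_2$ is a minimum of two affine functions. Even a much wider class of formulas fails for longer deadlines.

**Corollary 5.1.** *Let $D\ge3$ and $p\in(0,1)$. On $(0,d^*)$, the function $V_D$ is not given by any finite expression built from $d$, real constants, arithmetic operations, roots, $\exp$, $\ln$, and case distinctions based on inequalities between such expressions.*

*Proof.* Such a function is definable in the real exponential field, which is o-minimal [10]. A function on an interval that is definable in an o-minimal expansion of the real field is differentiable outside a finite set [11, Chapter 7]. This contradicts Theorem 4.1. ∎

## 6. Conclusion

We examined optimal scheduling with Bernoulli requests, quadratic service costs and fixed per-slot waiting costs. The single threshold of [1] is special to two-slot deadlines. Every longer deadline produces infinitely many thresholds (Theorem 4.1). For $p\ge0.99$, their closure has positive dimension, and a continuum of policies is needed (Theorem 4.2). These results concern the dependence on $d$, and they do not preclude numerical approximation for a given $d$.

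We have not optimized the constant $0.99$. It remains to determine all pairs $(p,D)$ for which the closure of the threshold set is uncountable, and whether the limiting exponent $1/3$ is tight.

## Appendix A. Proof of Lemma 3.1

(a) The point $u$ minimizes $f(x)=(z-x)^2+H(x)$ on $[0,1)$. A small move to the right gives
$$z-u\le\min\{a(u+a),\,b\}.$$
If $u>0$, a small move to the left gives $z-u\ge au$, and this is trivial if $u=0$. Finally, $f'\le4$ a.e. and $f(u)+d\le f(1)$, so $1-u\ge d/4$.

(b) Since $\sqrt{\beta d}\le a$, the second inequality is clear. For the first, we may assume $z<\beta$. Put $x=z/\beta$. Since $H(x)\le a(x^2-1)$, the cost of $x$ minus the cost of $1$ is at most $d-(\beta-z)^2/\beta$. This must be nonnegative.

(c) The function $M$ is Lipschitz. Wherever it is differentiable, $r(z):=M'(z)/2$ equals $z-u$ for every $u\in\Phi(z)$. When $u<1$, part (a) gives $az/\beta\le z-u\le a(z+a)/\beta$. Using also (b), for almost every $y\in(0,1)$ we obtain
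$$\frac{ay}\beta\le r(y)\le\frac{a(y+a)}\beta\le a,\qquad y\le r(y+1)\le\min\{y+a,\,1\}.$$
Now $\frac12(T_dH)'(y)=p\,r(y)+q\,r(y+1)$, and $pa/\beta+q=a$. The required bounds follow. ∎

## Appendix B. Proof of Lemma 3.2

The set $\mathcal H$ is nonempty, convex and compact in the supremum norm, and $T_d$ is continuous on it. Schauder's theorem gives a solution of (2).

Let $(g,H)$ and $(\tilde g,\tilde H)$ be solutions in $\mathbb R\times\mathcal H$ for $d$ and $\tilde d$. Put $G=\tilde H-H$ and $\delta=|\tilde d-d|$. Let $\varphi$ select the least minimizer for $H$. Using $\varphi$ in the equation for $\tilde H$ gives
$$\tilde g-g+G(y)\le\delta+pG(\varphi(y))+qG(\varphi(y+1)).$$
At a maximizer of $G$ this yields $\tilde g-g\le\delta$. By symmetry, $|\tilde g-g|\le\delta$. Hence
$$G(y)\le2\delta+pG(\varphi(y))+qG(\varphi(y+1)).$$

By Lemma 3.1(a), each blank slot either takes the state to $1$ or raises it by at least $1-b$. So the expected time to reach $1$ is at most a constant $K_0$ depending only on $p$. Since $G(1)=0$, iteration gives $G\le2K_0\delta$. By symmetry, $|G|\le2K_0\delta$.

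This proves uniqueness, and continuity of $H_d$ in $d$. Lower semicontinuity of $F_d$ then shows that limits of minimizers are minimizers. The indicators converge because $u_i<1$ implies $u_i\le1-d_i/4$. ∎

## Appendix C. Proof of Lemma 3.3

(a) Suppose $u$ minimizes $(z-\cdot)^2+F$ and $\tilde u$ minimizes $(\tilde z-\cdot)^2+\tilde F$. Adding the two optimality inequalities gives
$$2(z-\tilde z)(\tilde u-u)\le(\tilde F-F)(u)-(\tilde F-F)(\tilde u). \tag{7}$$
Taking $\tilde F=F$ proves the first claim.

Next let $d<\tilde d$. Consider the pairs $(H,\tilde H)\in\mathcal H^2$ for which $\tilde H-H$ is nonincreasing. They form a nonempty compact convex set. For such a pair, $\tilde F-F$ is also nonincreasing.

Let $u$ and $\tilde u$ be the least minimizers at the same $z$. If $u>\tilde u$, then (7) must be an equality. Both optimality inequalities are then equalities, so $\tilde u$ is a minimizer for $F$, contradicting the choice of $u$. Hence $u\le\tilde u$, and $(\tilde M-M)'=2(u-\tilde u)\le0$ a.e.

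Thus $(T_d,T_{\tilde d})$ preserves this set of pairs. By Schauder's theorem and uniqueness, the set contains $(H_d,H_{\tilde d})$. Therefore $\varphi_d\le\varphi_{\tilde d}$.

(b) Take any $u_1\in\Phi_d(u)$ and $u_0\in\Phi_d(u+1)$. By (2), the function
$$x\mapsto(z-x)^2+p\big[(x-u_1)^2+F_d(u_1)\big]+q\big[(x+1-u_0)^2+F_d(u_0)\big]-g_d$$
is at least $(z-x)^2+H_d(x)$, with equality at $x=u$. So it has a local minimum at $u$. Differentiating gives $2u-z=pu_1+q(u_0-1)$. This holds for every choice of $u_1$ and $u_0$, so both are unique. ∎

## Appendix D. Proof of Proposition 3.1

(a) By Lemma 3.1(a), the state after a blank slot is at least $(1-a^2)/\beta=1-a$. It therefore suffices that $\Phi_d(z)=\{1\}$ for all $z\in[2-a,2]$.

This holds at $d^*$ by Lemma 3.4. By Lemma 3.2 and compactness, it holds on some interval $(d_0,d^*]$. Since $a^3/(1+a^2)<d^*$, we may also require $d_0\ge a^3/(1+a^2)$.

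If $a\le0.1$, a minimizer $u<1$ forces $z<\beta+a^2<2-a$. So $d_0=a^3$ meets both requirements.

(b) The service offered is $1-(z-u)$, which is nonnegative by Lemma 3.1(a) and $z\le2$. At most one unit is pending, and none is pending after two blank slots. Thus $x_{k+1}\le e_k+e_{k-1}$, and both policies are feasible. By (2), their average stage cost (1) is $g_d$. It remains to show that no policy does better.

In the fictitious problem, $g_d$ is at most the average cost of $\varphi_{d^*}$. Since $d\ge a^3/(1+a^2)$,
$$g_d\le a^2+p(d-d^*)=a^3+pd\le2d. \tag{8}$$
Extend $H=H_d$ to $y<0$ by $H(y)=H(0)-d$. For $u\le1$, put
$$Q(z,u)=(z-u)^2+d\lceil1-u\rceil+H(u).$$
If $u<0$, then $Q(z,u)\ge(z-u)^2+F_d(0)$. It follows that $Q(z,u)\ge M(\max\{z,0\})$ for all $u\le1$ and $z\le2$. By Lemma 3.1, $M$ is nondecreasing on $[0,2]$ and $M(0)=H(0)+d$.

We claim that, for all $y,u_1,u_0\le1$,
$$pQ(y,u_1)+qQ(y+1,u_0)\ge g_d+H(y).$$
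For $y\ge0$ this follows from (2). For $y<0$ the left side is at least $M(0)=2d+H(y)$, and (8) applies.

Now sum this inequality along any policy and take expectations. Since $H$ is bounded, the average stage cost is at least $g_d$. ∎

## Appendix E. Proof of Lemma 4.3

For all $d\in I$ we have $y_d(B_{n-1})=1$. This follows from the choice of $n$, or from $\Phi_d(2)=\{1\}$ if $n=1$. So Lemma 3.1(b) gives $y_d(1^{n-1})\ge a-\sqrt{\beta d}$.

The left side is nondecreasing in $d$. Letting $d\downarrow a^3$ on the right, and using $a\beta\le0.11$, we obtain
$$y_d(1^{n-1})\ge a\big(1-\sqrt{a\beta}\big)\ge2a/3\qquad\text{for all }d\in I .$$
By (4) and Lemma 3.1(a), $y_d(1^{m+1})+a\ge(y_d(1^m)+a)/\beta$. Since $\beta^J\le3/2$,
$$y_d(1^N)\ge\frac23\cdot\frac{5a}3-a=\frac a9 .$$
By (4), the same bound holds for all $m\le N$.

Also $2a/3\le y_d(1^{n-1})\le\beta^{-(n-1)}$, so $\beta^N\le9/(4a)$. Since $\ln\beta\ge a/1.1$,
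$$Na^2\le1.1\,a\ln\frac9{4a}\le0.11\ln22.5<\frac12 .$$
Hence $p^N\ge1-Na^2\ge1/2$.

Finally, $L\ge2$, and $L\ge(J-1)/2\ge(0.4/a-2)/2\ge1/(10a)$. ∎

## Appendix F. Proof of Proposition 4.1

We bound the derivative of $z\mapsto\tau(z;s)$. At this threshold there are two plans, of which only one empties the system after $s$. As in the Rankine–Hugoniot condition for shocks, the derivative is controlled by a ratio of two jumps. These are the differences between the plans in their first action and in their expected waiting. We show that the probability of one word governs both, so that it cancels.

Let $\mathcal W$ be the set of words without two consecutive zeros, including $\emptyset$. Put $K=\sum_{v\in\mathcal W}P(v)$. This is the expected time until two consecutive blank slots, and it is finite.

**Lemma F.1.** *Let $X$ be a plan for $(z,d)$ and $Y$ a plan for $(\tilde z,\tilde d)$, with $d,\tilde d\in I$. Then*
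$$2(z-\tilde z)\big(Y(\emptyset)-X(\emptyset)\big)\le(\tilde d-d)\sum_{v\in\mathcal W}P(v)\big(\mathbf 1_{\{X(v)<1\}}-\mathbf 1_{\{Y(v)<1\}}\big).$$

*Proof.* Put $G=F_{\tilde d}-F_d$ and $\Gamma(v)=G(X(v))-G(Y(v))$. By (7), the left side is at most $\Gamma(\emptyset)$. Using the actions of $X$ in the Bellman equation for $\tilde d$ gives
$$G(X(v))\le(\tilde d-d)\mathbf 1_{\{X(v)<1\}}-(g_{\tilde d}-g_d)+pG(X(v1))+qG(X(v0)).$$
Using the actions of $Y$ in the equation for $d$ gives the reverse inequality for $Y$. Hence
$$\Gamma(v)\le(\tilde d-d)\big(\mathbf 1_{\{X(v)<1\}}-\mathbf 1_{\{Y(v)<1\}}\big)+p\Gamma(v1)+q\Gamma(v0).$$
The function $\Gamma$ is bounded, and by Proposition 3.1(a) it vanishes on words ending in $00$. Iterating until the first occurrence of $00$ proves the claim. ∎

In the next two lemmas, $X\le Y$ are plans for the same $(z,d)$, with $d\in I$. Call a word $v$ *splitting* if $X(v)<1=Y(v)$, and $X(w)<Y(w)<1$ for every proper prefix $w$ of $v$.

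**Lemma F.2.** *Of any two splitting words, one is a suffix of the other.*

*Proof.* Otherwise they have the forms $v_10w$ and $v_21w$. Follow $X$ along the first and $Y$ along the second. At the letters where they differ, the argument of $Y$ is strictly smaller, since $Y(v_2)<1\le X(v_1)+1$. So $Y(v_21)\le X(v_10)$ by Lemma 3.3(a).

On proper prefixes of a splitting word, $Y$ lies in $(0,1)$. If $w$ is nonempty, Lemma 3.3(b) therefore makes the last inequality strict. The next argument of $Y$ is then again strictly smaller than that of $X$.

Repeating this along $w$ gives $1=Y(v_21w)\le X(v_10w)<1$, a contradiction. ∎

**Lemma F.3.** *Let $z\ge1$. Let $v$ be a splitting word with at most $j+1$ zeros and no run of more than $n+L$ ones. Then*
$$Y(\emptyset)-X(\emptyset)\ge\frac{a^3}4\,P(v)\,\Lambda^{-(j+1)} .$$

*Proof.* Put $\Delta=Y-X\ge0$. By Lemma 3.1(a), $\Delta(v)\ge a^3/4$. So we may assume $v\ne\emptyset$. Then $v$ ends in $0$, by Lemma 3.1(b).

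Define $\lambda_0=2$ and $\lambda_k=2-p/\lambda_{k-1}$. In the notation of [1], $\lambda_k=1+\bar a_k$. With $\rho=(1-a)/\beta$, induction gives
$$\lambda_k=\beta\,\frac{1-\rho^{k+2}}{1-\rho^{k+1}}>1 .$$
Put $R=N-1-(n+L)=J-L-2\ge0$. We have $\rho\le\beta^{-2}$, $\;2(R+1)\ge J-2$ and $\beta^{J+1}>3/2$. Therefore $\rho^{R+1}\le\beta^{2-J}<\frac23\beta^3<\frac89$. By telescoping and Lemma 4.3,
$$\prod_{k=R}^{N-1}\lambda_k\le\frac{\beta^N}{1-\rho^{R+1}}\le\frac{81}{4a}<\Lambda. \tag{9}$$

Call $w$ *regular* if it consists of a proper prefix of $v$ followed by zero or more ones, and its number $i$ of trailing ones is at most $N-1$. Set $k(w)=N-1-i$. For regular $w$, both plans lie in $(0,1)$. Indeed, $Y(w)<1$ by Lemma 3.1(b). Also $X(w)\ge y_d(1^{i+1})>0$, by $z\ge1$, (5) and Lemma 4.3.

Let $\Delta^-(w)$ be the value of $\Delta$ at $w$ with its last letter removed, and put $\Delta^-(\emptyset)=0$. Subtracting (3) for the two plans gives
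$$2\Delta(w)-\Delta^-(w)=p\Delta(w1)+q\Delta(w0).$$
In terms of $E(w)=\Delta(w)-\Delta^-(w)/\lambda_{k(w)}$, this becomes
$$\lambda_{k(w)}E(w)=\begin{cases}pE(w1)+q\Delta(w0),&k(w)\ge1,\\ p\Delta(w1)+q\Delta(w0),&k(w)=0.\end{cases}$$
By induction on $k(w)$, we have $0\le E(w)\le\Delta(w)$ for all regular $w$.

Now follow $v$, keeping at each step only the term for its next letter. This gives
$$\Delta(\emptyset)=E(\emptyset)\ge P(v)\,\Delta(v)\Big/\prod_w\lambda_{k(w)},$$
where $w$ ranges over the proper prefixes of $v$. These prefixes contain at most $j$ zeros. Those with a given number of zeros have distinct values $k(w)\in[R,N-1]$. By (9), the product is at most $\Lambda^{j+1}$. ∎

*Proof of Proposition 4.1.* Put $t(z)=\tau(z;s)$. Since $t$ is nonincreasing, it is differentiable almost everywhere. Fix a point $z\in(1,1+a/9)$ of differentiability, and let $d=t(z)\le\tau_{n+1}$.

*Step 1: the lowest plan.* Let $X^0$ be the lowest plan for $(z,d)$. We claim that it lies in $(0,1)$ on every prefix of $s$. It is positive there by $z\ge1$, (5) and Lemma 4.3. It is below $1$ for the following reasons.

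- At $\emptyset$, we have $z\le1+y_d(1^{n+1})$, so $X^0(\emptyset)\le y_d(B_{n+1})<1$.
- After an arrival, (4) applies.
- At the end of a block $B_{m_i}$, it is at most $y_d(B_{n+1})<1$ by (5).
- At $s$, it is below $1$ because $d=\tau(z;s)$.

*Step 2: two plans that split.* Choose $z_i\uparrow z$ and put $d_i=t(z_i)+(z-z_i)^2$. For large $i$ we have $d_i\in I$, and
$$\frac{d_i-d}{z-z_i}\to-t'(z).$$
The lowest plan $Y_i$ for $(z_i,d_i)$ satisfies $Y_i(s)=1$. Along a subsequence, $Y_i$ converges to a plan $Y\ge X^0$ for $(z,d)$ with $Y(s)=1$.

Define $X(v)=Y(v)$ if $X^0$ and $Y$ agree at some prefix of $v$, and $X(v)=X^0(v)$ otherwise. Then $X\le Y$ is a plan for $(z,d)$. Once $X$ and $Y$ agree, they agree on all continuations. So every word $v$ with $X(v)<1=Y(v)$ has a splitting prefix.

If $X^0$ and $Y$ agreed at a prefix of $s$, then Step 1 and Lemma 3.3(b) would force $X^0(s)=Y(s)$, which is false. Hence $X(s)<1=Y(s)$, and $s$ has a splitting prefix.

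*Step 3: the two jumps.* By Lemma F.2, there is at most one splitting word of each length, and the shortest one, $v_0$, is a suffix of all of them. In particular, $v_0$ occurs as a contiguous part of $s$. So Lemma F.3 applies:
$$Y(\emptyset)-X(\emptyset)\ge\frac{a^3}4P(v_0)\Lambda^{-(j+1)}. \tag{10}$$
Since $q\le p$, the splitting words have total probability at most $P(v_0)\sum_{i\ge0}p^i=P(v_0)/q$. Each word counted in the next sum is a splitting word followed by a word of $\mathcal W$. Hence
$$S:=\sum_{v\in\mathcal W}P(v)\,\mathbf 1_{\{X(v)<1=Y(v)\}}\le\frac{K\,P(v_0)}q. \tag{11}$$

*Step 4: the derivative.* Apply Lemma F.1 to $X$ and $Y_i$, divide by $z-z_i$, and let $i\to\infty$. The indicators converge by Lemma 3.2, and the sums converge by dominated convergence. We obtain
$$2\big(Y(\emptyset)-X(\emptyset)\big)\le-t'(z)\,S .$$
By (10) and (11),
$$-t'(z)\ge\frac{qa^3}{2K}\,\Lambda^{-(j+1)} .$$
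This holds for almost every $z\in(1,1+a/9)$. Since $t$ is nonincreasing,
$$t(1)-t(1+a/9)\ge\int_1^{1+a/9}\big(-t'(z)\big)\,dz\ge\frac{qa^4}{18K\Lambda}\,\Lambda^{-j}.\qquad ∎$$
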